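\documentclass[10pt]{scrartcl}
\usepackage[total={16.2cm, 24cm}]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{xcolor}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=green!50!black,linkcolor=red!60!black]{hyperref}
\usepackage[sort&compress,nameinlink]{cleveref}

\definecolor{winered}{rgb}{0.6,0.1,0.1}
\renewcommand*{\le}{\leqslant}
\renewcommand*{\ge}{\geqslant}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\myemph}[1]{{\color{winered}\emph{#1}}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\rationals}{\mathbb{Q}}
\newcommand{\cost}{\mathrm{cost}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

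\title{{\huge\sffamily Proportional Participatory Budgeting \\ with Separable Objectives}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which objective functions lead to proportional outcomes in participatory budgeting. We consider \emph{separable} rules, which choose projects together with a division of their costs among their supporters, so as to maximize a sum of monotone scores for the voters' utilities, for the voters' loads, and for the individual projects. This class contains Thiele's rules, Phragm\'en's optimization rules, the greedy rule used by most cities, and their weighted and lexicographic combinations. We prove that for approval utilities and arbitrary costs, the Method of Equal Shares is, up to tie-breaking, the only separable rule satisfying Extended Justified Representation (EJR). It is enough to impose EJR for single voters and for the whole electorate. The equal personal budgets, the way costs are shared, and the order of purchases are all derived from the axiom. For general additive utilities the same holds with EJR up to one project, provided that splitting a voter into several voters never raises a project's score. Consequently, already for approval utilities, no separable rule with real-valued scores satisfies EJR, and no separable rule satisfies Full Justified Representation or always selects from the core.
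\end{abstract}

\section{Introduction}

In participatory budgeting (PB), residents vote over projects with different costs, and a rule selects projects that fit a common budget. A rule is proportional if groups with shared interests get a fair return on their part of the money. The usual formalization is Extended Justified Representation (EJR), which \citet{aziz2017} introduced for committees and \citet{pps2021} carried over to PB.

A standard way to design a rule is to write down an objective function and maximize it. For committee elections this works well. Proportional Approval Voting (PAV) maximizes a sum of harmonic numbers and satisfies EJR, and within Thiele's family of rules the axiom singles out this objective \citep{aziz2017}. Once costs differ, the picture changes. \citet{pps2021} showed that PAV then fails EJR, as does every rule that sees only the utilities and the feasible sets. They proposed instead to extend the \emph{Method of Equal Shares} of \citet{ps2020}. This is a procedure: it opens an account for each voter, and buys projects one at a time at the lowest available price per unit of utility. It has since been used in real PB elections.

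Their impossibility result does not cover objectives that take costs into account, and there are many of those. One could charge costs to voters and penalize high charges, reward projects that are good value, or mix such terms with the PAV score. It is natural to hope that some such objective is proportional and avoids the weaknesses of Equal Shares, which may leave money unspent and may select Pareto-dominated outcomes.

To see what such an objective has to cope with, consider the fictional town of Bridgeton, which has \$100 per resident to spend. Everybody approves a footbridge that costs the entire budget. One resident also approves two benches at \$50 each. Her own part of the budget pays for two projects, so EJR demands that she approve two winners. The benches must be built, and so the bridge cannot be. This is true however large Bridgeton is. Thus a proportional objective must value two benches for one person above a bridge for any number of people. Instances of this kind have been used to criticize Equal Shares and EJR \citep{bos2025}. We show that variations on Bridgeton determine the entire rule.

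\subsubsection*{Our approach: Optimize over outcomes and payments together}

Following Phragm\'en's idea of load distributions \citep{brill2024}, we let a rule choose a feasible set $W$ of projects and also divide the cost of each winner among the voters who support it. We place no limit on what a voter may be charged. The \emph{bill} of a project lists the utility and the payment of each of its supporters. A \myemph{separable rule} maximizes
\[
\underbrace{\sum_{i \in N} f(\text{utility of $i$})}_{\text{welfare term}}
\;-\; \underbrace{\sum_{i \in N} h\Big(\frac{\text{total payment of $i$}}{\text{budget per voter}}\Big)}_{\text{load term}}
\;+\; \underbrace{\sum_{c \in W} w(\text{bill of $c$})}_{\text{project term}}.
\]
The three functions only have to be monotone: more utility, lower payments and additional non-paying supporters are never bad. They need not be continuous, concave, or computable. Their values may lie in any ordered vector space, so lexicographic priorities and hard constraints are allowed. PAV and Nash welfare use the first term. Phragm\'en's optimization rules are built on the second. The greedy rule that funds projects in order of votes uses the third. Equal Shares, although it is usually described as a procedure, also belongs to this class (\Cref{prop:mes}).

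\subsubsection*{Only Equal Shares remains proportional beyond unit costs}

We will need just two consequences of EJR. For approval utilities they read as follows. First, every voter approves at least as many winners as she could buy with her own part of the budget. Second, if $t$ unanimously approved projects fit the budget, then someone approves at least $t$ winners. We call the two conditions together \myemph{basic proportionality}. They say nothing about any group between a single voter and the whole electorate.

Say that a rule \emph{follows Equal Shares} if each of its optimal solutions, payments included, is produced by Equal Shares under some way of breaking ties.

\begin{theorem}\label{thm:approval}
For a separable rule on elections with approval utilities and arbitrary costs, the following are equivalent: (i) it satisfies basic proportionality; (ii) it satisfies EJR; (iii) it follows Equal Shares.
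\end{theorem}

The proof recovers the features of Equal Shares one after the other. The welfare term turns out to be infinitesimal, so that it can only break ties. The load term must prohibit charging anyone more than an equal share, and is infinitesimal below that limit. Finally, the project term must rank bills lexicographically by their highest payment. This last fact yields both the sharing of costs and the greedy order.

\subsubsection*{Beyond approval: Payments proportional to utility}

With general additive utilities, Equal Shares charges voters in proportion to their utilities, and it satisfies EJR up to one project. Here we need one more condition. A rule is \myemph{split-proof} if the score of a bill never rises when a supporter is replaced by several supporters who divide her utility and her payment equally.

\begin{theorem}\label{thm:additive}
For a split-proof separable rule on elections with additive utilities and arbitrary costs, the following are equivalent: (i) it satisfies basic proportionality; (ii) it satisfies EJR up to one project; (iii) it follows Equal Shares.
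\end{theorem}

Split-proofness cannot be dropped (\Cref{ex:split}). However, it only matters when the supporters of a project disagree about its value. Even without it, a separable rule that satisfies basic proportionality on all additive elections follows Equal Shares on all elections with cost utilities (\Cref{thm:uniform}). \Cref{tbl:summary} gives an overview.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Utilities & Costs & Separable rules satisfying EJR up to one project \\
\midrule
Approval & Unit & include both PAV and Equal Shares \\
Approval & Arbitrary & only Equal Shares (\Cref{thm:approval}) \\
Additive & Arbitrary & only Equal Shares, among split-proof rules (\Cref{thm:additive}) \\
\bottomrule
\end{tabular}
\caption{Proportional separable rules. Uniqueness is up to tie-breaking.}
\label{tbl:summary}
\end{table}

\subsubsection*{What separable objectives cannot deliver}

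It follows that the weaknesses of Equal Shares are shared by every proportional separable rule. Already for approval utilities, such a rule cannot be exhaustive, and it sometimes selects an outcome on which all $n$ voters could simultaneously improve by a factor of $\Omega(\log n)$. No real-valued separable objective is proportional, and neither is a lexicographic combination of finitely many of them.

\citet{pps2021} also asked for a natural rule satisfying their stronger axiom of Full Justified Representation (FJR). Our results show that no separable rule does. This puts recent positive results into context. \citet{neoh2026} obtain FJR up to one project through a new budgeting procedure. \citet{bgp2026} prove that the core of an approval-based committee election is non-empty, and \citet{skowron2026} extends their argument to PB with additive utilities, up to an additive error of one. The last two papers do maximize an objective, the harmonic entropy, but it scores a voter by her entire vector of payments. With arbitrary costs, some departure from separability is unavoidable.

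\subsubsection*{Relation to characterizations of PAV}

The closest published results concern committees. Besides the theorem of \citet{aziz2017} mentioned above, \citet{ls2021} characterize PAV among consistent committee ranking rules using a proportionality axiom for party lists. Both results pick one set of weights from a class of scoring rules. We ask the corresponding question for PB, in a class that also has loads and payments, and the answer is a rule of a different kind. That a fairness requirement can force a lexicographic objective is familiar from characterizations of leximin \citep{hammond1976}. We do not assume any such equity comparison between outcomes. The constructions in \Cref{sec:main} extract the comparisons from the proportionality axiom.

\section{Preliminaries}\label{sec:prelim}

We use the model of \citet{pps2021}, with positive costs. An \myemph{election} consists of a set $N = \{1,\dots,n\}$ of voters, a finite set $C$ of projects, a budget $b \in \rationals_{>0}$, costs $\cost(c) \in \rationals_{>0}$, and utilities $u_i(c) \in \rationals_{\ge 0}$. Costs and utilities extend additively to sets. Voter $i$ \myemph{supports} $c$ if $u_i(c) > 0$, and every project has a supporter. An \myemph{outcome} is a set $W \subseteq C$ with $\cost(W) \le b$. We write $\beta = b/n$ for the \myemph{share} of a voter.

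For a non-empty set $U \subseteq \rationals_{>0}$, a \myemph{$U$-election} is one whose positive utilities all lie in $U$. The case $U = \{1\}$ gives \myemph{approval utilities}. An election is \myemph{uniform} if, for each project, all its supporters assign it the same utility. This holds for approval utilities, and also for \myemph{cost utilities}, where $u_i(c) \in \{0,\cost(c)\}$.

\begin{definition}[Method of Equal Shares]
Every voter starts with a balance $b_i = \beta$. An unselected project $c$ is \emph{$\rho$-affordable} if $\sum_{i \in N} \min(b_i, \rho\, u_i(c)) = \cost(c)$. As long as there is such a project, the method takes the least possible $\rho$, selects a $\rho$-affordable project $c$, and charges each voter $\min(b_i, \rho\, u_i(c))$. A \emph{run} is an execution with any choices among tied projects.
\end{definition}

\begin{definition}[EJR]
For a non-empty $S \subseteq N$ and $T \subseteq C$ with $\cost(T) \le |S|\beta$, let $\alpha = \sum_{c \in T} \min_{i \in S} u_i(c)$. An outcome $W$ satisfies \myemph{EJR} if for all such $S$ and $T$, some $i \in S$ has $u_i(W) \ge \alpha$. It satisfies \myemph{EJR up to one project} if for all such $S$ and $T$, some $i \in S$ has $u_i(W) \ge \alpha$ or has $u_i(W \cup \{c\}) > \alpha$ for some $c \in T$.
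\end{definition}

The two versions coincide for approval utilities. Every run of Equal Shares satisfies EJR up to one project \citep[Theorem~2]{pps2021}; this is the only earlier result that the proofs of our theorems rely on. Replacing $\alpha$ by $\min_{i \in S} u_i(T)$ in the definition of EJR gives \myemph{FJR}. Asking for some $i \in S$ with $u_i(W) \ge u_i(T)$ gives the \myemph{core}. The core implies FJR, which implies EJR.

\begin{definition}[Basic proportionality]\label{def:basic}
An outcome $W$ satisfies \myemph{basic proportionality} if the following holds whenever $|S| = 1$ or $S = N$. If $T$ is a set of $t$ projects with $\cost(T) \le |S|\beta$, and there is $u > 0$ with $u_i(c) = u$ for all $i \in S$ and $c \in T$, then some $i \in S$ has $u_i(W) > (t-1)u$.
\end{definition}

This is a special case of EJR up to one project. Note that if all positive utilities of voter $i$ equal $u$, then the conclusion says that $i$ supports at least $t$ winners.

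\section{Separable Rules}\label{sec:separable}

A \myemph{funded outcome} is a pair $(W,p)$ of an outcome $W$ and real payments $p_i(c) \ge 0$ for $i \in N$ and $c \in W$, such that $\sum_{i \in N} p_i(c) = \cost(c)$ and only supporters of $c$ pay for $c$. The \myemph{load} of voter $i$ is $p_i(W) = \sum_{c \in W} p_i(c)$. Loads may exceed $\beta$, so every outcome can be funded.

The \myemph{bill} of $c \in W$ is the multiset of pairs $(u_i(c), p_i(c))$, taken over the supporters of $c$. Thus a bill is any finite multiset of \emph{entries} from $\rationals_{>0} \times \reals_{\ge 0}$ whose payments add up to a positive rational. The \myemph{rate} of a bill $a$ is
\[
\rho(a) = \max_{(u,p) \in a} p/u,
\]
the highest price per unit of utility that anyone pays. A bill is \emph{uniform} if all its entries have the same utility.

Scores take values in a totally ordered vector space $G$ over $\rationals$. The reals are one example. Another is the space $G_{\mathrm{lex}}$ of finite real linear combinations of symbols $e_r$, $r \in [0,\infty)$, in which a non-zero element has the sign of its coefficient with the smallest index. In $G_{\mathrm{lex}}$, if $r < r'$ then $e_r$ exceeds every multiple of $e_{r'}$.

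\begin{definition}[Separable rule]\label{def:separable}
Let $f \colon \rationals_{\ge 0} \to G$ and $h \colon \reals_{\ge 0} \to G$ be non-decreasing with $f(0) = h(0) = 0$. Let $w$ map bills to $G$, and assume that the score of a bill does not decrease when
\begin{itemize}
\item[(M1)] some of its payments are lowered, or
\item[(M2)] a non-paying supporter, that is, an entry $(u,0)$, is added.
\end{itemize}
The \myemph{separable rule} given by $(f,h,w)$ selects the funded outcomes that maximize
\[
\Phi(W,p) = \sum_{i \in N} f(u_i(W)) - \sum_{i \in N} h(p_i(W)/\beta) + \sum_{c \in W} w(\text{bill of } c).
\]
We call them \emph{winning}, and we require the maximum to be attained in every election on which the rule is used. The rule is \myemph{split-proof} if replacing an entry $(u,p)$ by $t$ copies of $(u/t,p/t)$ never increases $w$.
\end{definition}

A rule satisfies an axiom if all its winning outcomes do. It \myemph{follows Equal Shares} on an election if each winning funded outcome consists of the projects and payments of some run.

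\begin{example}[Familiar separable rules]
With $h = w = 0$, payments play no role, and we obtain every rule that maximizes $\sum_i f(u_i(W))$. These include PAV, Chamberlin--Courant, the utilitarian rule, and smoothed Nash welfare with $f(x) = \log(1+x)$. With $f = 0$, $w = e_0$ and unit costs, the rule first fills as many seats as possible and then balances the loads. Taking $h(x) = x^2 e_1$ gives var-Phragm\'en, and taking $h(x) = e_{1/x}$ for $x>0$ gives leximax-Phragm\'en \citep{brill2024}. Finally, let $f = h = 0$ and $w(a) = e_r$, where $r$ is the total payment in $a$ divided by the total utility in $a$. This is the greedy utilitarian rule, with some tie-breaking. For cost utilities it funds projects in order of votes. \qed
\end{example}

\begin{remark}[Separability without scores]
Allowing a general space $G$ makes the definition ordinal. Let the \emph{ledger} of a funded outcome be the multiset of its non-zero voter utilities, its non-zero relative loads, and its bills, each marked with its kind. Take any weak order on finite multisets of such records in which adding the same record to two multisets never changes their comparison. Formal differences of multisets, modulo indifference, form an ordered abelian group, and such a group embeds in an ordered vector space over $\rationals$. So every such order is represented by an objective of the form $\Phi$. \qed
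\end{remark}

\subsection{Equal Shares as an Optimization Rule}

For $x,y \in G$ we write $x \ll y$ if $y > 0$ and $tx \le y$ for every positive integer $t$. This is a one-sided notion: if $y > 0$, it holds for all $x \le 0$. If $x \ll y$ and $x' \ll y$, then $x + x' \ll y$. The relation is preserved when we decrease $x$, increase $y$, or multiply either by a positive rational.

The next lemma describes objectives whose maximization amounts to running Equal Shares. In \Cref{sec:main} we will show that proportional objectives are of this type.

\begin{lemma}\label{lem:greedy}
Consider a separable rule and an election in which no winning funded outcome has a load above $\beta$. Suppose there are elements $L(r) > 0$ of $G$, for $r \in \rationals_{>0}$, such that for all $r$ and all bills $a$ that can occur in the election:
\begin{itemize}
\item[(G1)] $h(1) \ll L(r)$, and $f(x) \ll L(r)$ for all $x$;
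\item[(G2)] if $\rho(a) > r$, then $w(a) \ll L(r)$;
\item[(G3)] if $\rho(a) < r$, then $L(r) \ll w(a)$.
\end{itemize}
Then the rule follows Equal Shares on this election.
\end{lemma}
\begin{proof}
Let $(W,p)$ be winning. List the winners as $c_1,\dots,c_k$, with bills $a_1,\dots,a_k$, in order of non-decreasing rate. Suppose that $c_1,\dots,c_j$ and their payments are the first $j$ steps of a run; this is true for $j = 0$. Let $b_i$ be the balances after these steps. Let $\rho^*$ be the least $\rho$ for which some project outside $\{c_1,\dots,c_j\}$ is $\rho$-affordable, with $\rho^* = \infty$ if there is none.

We claim that if $\rho^* < \infty$, then $j < k$ and $\rho(a_{j+1}) \le \rho^*$. Otherwise there is a rational $r > \rho^*$ that is below the rates of all of $a_{j+1},\dots,a_k$. Remove $c_{j+1},\dots,c_k$, and make the next purchase of Equal Shares instead. Its bill $a^*$ has rate at most $\rho^*$. All loads remain at most $\beta$, so we obtain a funded outcome. The objective rises by at least
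\[
w(a^*) - \Big( \sum_{\ell > j} w(a_\ell) + \sum_{i \in N} f(u_i(W)) + n\, h(1) \Big).
\]
By (G1) and (G2), the bracket is at most $L(r)/2$. By (G3), $w(a^*) \ge L(r)$. This contradicts optimality and proves the claim.

If $j = k$, the claim shows that the run has ended. If $j < k$, then $p_i(c_{j+1}) \le \min(b_i, \rho(a_{j+1})\, u_i(c_{j+1}))$ for all $i$. By continuity, $c_{j+1}$ is $\rho$-affordable for some $\rho \le \rho(a_{j+1})$. Together with the claim this gives $\rho^* = \rho = \rho(a_{j+1})$. Both sides of the inequalities for $p_i(c_{j+1})$ now sum to $\cost(c_{j+1})$, so all of them are equalities. Hence buying $c_{j+1}$ with these payments is a valid next step of the run.
\end{proof}

\begin{proposition}\label{prop:mes}
There is a split-proof separable rule that follows Equal Shares on all elections.
\end{proposition}
\begin{proof}
Take $G = G_{\mathrm{lex}}$, $f = 0$ and $w(a) = e_{\rho(a)}$. Let $h(x) = 0$ for $x \le 1$ and $h(x) = e_0$ for $x > 1$. Lowering payments does not raise the rate, and neither splitting an entry nor adding a non-paying supporter changes it. So (M1), (M2) and split-proofness hold.

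A funded outcome with a load above $\beta$ has a negative score, and so loses to the empty outcome. The others form a compact set. On this set, maximizing $\Phi$ means lexicographically minimizing the increasing list of rates, padded with $\infty$ to length $|C|$. Each position of the list is lower semicontinuous, so minimizing the positions in turn shows that the optimum is attained. Now apply \Cref{lem:greedy} with $L(r) = e_r$.
\end{proof}

\section{Proportionality Forces Equal Shares}\label{sec:main}

We prove the following statement, and then deduce \Cref{thm:approval,thm:additive}.

\begin{theorem}\label{thm:uniform}
Let $U \subseteq \rationals_{>0}$ be non-empty. A separable rule that satisfies basic proportionality on all $U$-elections follows Equal Shares on all uniform $U$-elections.
\end{theorem}

Throughout this section we fix such a rule $(f,h,w)$. All elections are $U$-elections, and all utilities in bills lie in $U$. Most steps have the same form. We build an election in which basic proportionality restricts the winning funded outcome $X$, exhibit another funded outcome $Y$, and read off information from $\Phi(Y) \le \Phi(X)$.

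For $u \in U$ and $q \in \rationals_{>0}$, a \myemph{$(u,q)$-item} of a voter is a project of cost $q$ that only she supports, with utility $u$. An item can be funded in just one way. We write $\phi(u,q) = w(\{(u,q)\})$ for its score. By (M1), $\phi(u,q)$ is non-increasing in $q$.

Consider one voter with one $(u,q)$-item, and let $b = q$. The empty outcome violates basic proportionality, so it is not winning. Hence, for all $u$ and $q$,
\begin{equation}\label{eq:single}
\phi(u,q) + f(u) > h(1) \ge 0.
\end{equation}

\subsection{One Voter Bounds the Score of a Bill}

From here up to \Cref{lem:negligible}, fix $u \in U$ and $q \in \rationals_{>0}$, and write
\[
K = |\phi(u,q)| + f(3u) + h(1), \qquad \Delta(t) = f((t+1)u) - f(tu) \quad (t = 0,1,2,\dots).
\]
Here $|x|=\max(x,-x)$. By \eqref{eq:single}, $K > 0$. The point of the following bounds is that $K$ does not depend on the number of voters.

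\begin{lemma}\label{lem:riders}
If $s \ge 1$ and $t > 2s$ are integers, then $\Delta(t) \le 2K/s$. Moreover, $\Delta(t) \le 2K$ for all $t \ge 0$.
\end{lemma}
\begin{proof}
Take $s+1$ voters with share $\beta = 2q$. All of them have utility $u$ for a project $c$ of cost $2q$. Voter~1 has two $(u,q)$-items, and each other voter has $t$ many $(u,\beta/t)$-items. By basic proportionality, each voter supports at least as many winners as she has items. So if $c$ won, each voter would miss at most one of her items, and the total cost would be at least
\[
2q + q + s(\beta - \beta/t) = (s+1)\beta + q(1 - 2s/t) > b.
\]
Hence $c$ loses, and $X$ consists of all items.

Obtain $Y$ by replacing the items of voter~1 with $c$, paid by her alone. The loads do not change. By (M2), the bill of $c$ scores at least $\phi(u,2q)$. Thus $\Phi(Y) \le \Phi(X)$ gives
\[
\phi(u,2q) + f(u) + s\Delta(t) \le 2\phi(u,q) + f(2u) \le 2K,
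\]
and the first statement follows from \eqref{eq:single}. For the second, take $s = 1$ if $t \ge 3$, and use $\Delta(t) \le f(3u)$ otherwise.
\end{proof}

The next lemma is the general form of the Bridgeton example. One high payment is enough to bound the score of a bill, however many other supporters the project has and however little they pay. We will use case (i) at once, and case (ii) after its hypothesis has been established.

\begin{lemma}\label{lem:victim}
Let $a$ be a bill with an entry $(u,p)$. Suppose that
\begin{itemize}
\item[(i)] $p \ge 2q$, or
\item[(ii)] $q < p < 2q$, and in every election, all loads in winning funded outcomes are at most the share.
\end{itemize}
Then $w(a) \le 4K$.
\end{lemma}
\begin{proof}
Let the entries of $a$ be $(u_1,p_1),\dots,(u_s,p_s)$, with $(u_1,p_1) = (u,p)$. Choose a rational $\epsilon > 0$ with $2s\epsilon < \min(q, p-q)$. For each $i$ choose a rational $P_i \in (p_i, p_i + \epsilon]$, except that in case (ii) we set $P_1 = 2q$. In both cases $P_1 > p_1$ and $P_1 \ge 2q$. Let $P = \max_i P_i$ and $\delta = \min_i (P_i - p_i) > 0$.

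For a rational $\beta > P$, consider $s$ voters with share $\beta$. There is a project $c$ of cost $\sum_i p_i$, for which voter $i$ has utility $u_i$. Each voter $i$ has items of utility $u_i$, called \emph{fillers}, which cost at most $\epsilon$ each and $\beta - P_i$ in total. Voter~1 also has two $(u,q)$-items.

Each voter can afford all her items with her share, so she must support at least as many winners as she has items. Suppose that $c$ wins. Then each voter misses at most one of her items. So the winning items of a voter $i \ge 2$ cost at least $\beta - p_i - 2\epsilon$, and those of voter~1 cost at least $\beta - P_1 + q$. In case (i), the total cost including $c$ is then at least $s\beta + q - 2s\epsilon > b$, which is impossible. In case (ii), a voter $i \ge 2$ can pay at most $p_i + 2\epsilon$ for $c$, and voter~1 can pay at most $q$. These amounts sum to at most $\cost(c) - (p - q) + 2s\epsilon < \cost(c)$, which is again impossible. Hence $c$ loses, and $X$ consists of all items.

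Obtain $Y$ by replacing the two $(u,q)$-items with $c$, paid according to $a$. All loads in $Y$ are at most $\beta - \delta$, so $Y$ is feasible. All loads in $X$ are at least $\beta - P$. Only voter~1 has less utility in $Y$ than in $X$, and by \Cref{lem:riders} her welfare term drops by at most $2K$. Therefore
\begin{equation}\label{eq:victim}
w(a) \le 2\phi(u,q) + 2K + s\big( h(1 - \delta/\beta) - h(1 - P/\beta) \big).
\end{equation}
It remains to choose $\beta$. Take rationals $\beta_1,\dots,\beta_s$ with $\beta_1 > P$ and $\beta_{j+1} > \beta_j P/\delta$. The intervals $[1 - P/\beta_j,\, 1 - \delta/\beta_j]$ are disjoint subsets of $[0,1]$. Since $h$ is non-decreasing, it rises by at most $h(1)/s$ on one of them. For this choice, \eqref{eq:victim} gives $w(a) \le 2\phi(u,q) + 2K + h(1) \le 4K$.
\end{proof}

\subsection{The Welfare Term Is Infinitesimal}

\Cref{lem:riders} still allows $f$ to grow like the harmonic numbers. To exclude this, we need a funded outcome in which many voters have a given utility and whose score is not too low. We do not yet know which payments score well, so we let the rule find them in a first election, and reuse them in a second.

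\begin{lemma}\label{lem:welfare}
We have $f(x) \ll K$ for all $x$.
\end{lemma}
\begin{proof}
Since $f$ is non-decreasing and $f(0) = 0$, it suffices to show that $\Delta(t) \ll K$ for each $t \ge 0$. Fix $t$, an integer $m > t$, and a number $n$ of voters. Let $J = 2t+3$. We use two elections with the same share $\beta$, chosen so large that each project in either of them costs at least $2qn$. Then every bill contains a payment of at least $2q$. All positive utilities will equal $u$, so every bill scores at most $4K$ by \Cref{lem:victim}(i).

In the first election, everyone supports one \emph{large} project of cost $(n - \frac12)\beta$ and $m$ \emph{small} projects of cost $\beta/(2m)$ each. Together they cost $b$. By basic proportionality for $S = N$, a winning funded outcome $X$ contains them all. An alternative is to fund only the small projects and charge them to one voter. By (M2) and \eqref{eq:single}, each of these bills scores at least $-f(u) \ge -K$, and $h(\frac12) \le K$. Hence
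\[
\Phi(X) \ge n f(mu) - (m+1)K.
\]
Obtain $Y$ from $X$ by deleting $m - t$ small projects, keeping the payments for the others. No load increases, each deleted bill scored at most $4K$, and each utility drops from $(m+1)u$ to $(t+1)u$. So
\begin{equation}\label{eq:Y}
\Phi(Y) \ge n f((t+1)u) - n\Delta(m) - (5m+1)K.
\end{equation}

The second election has the $t+1$ projects of $Y$, and in addition $J$ many $(u,\beta/J)$-items of voter~1. She must support at least $J$ winners, so at least $t+2$ of her items win. They cost more than $\beta/2$, so the large project loses. Thus at most $t + J$ projects win, voter~1 has utility at most $(t+J)u$, and the others have utility at most $tu$. Using \Cref{lem:riders} for voter~1, the winning score is at most
\[
n f(tu) + 2JK + 4(t+J)K.
\]
But $Y$ is a funded outcome of the second election too, with the same score. Comparing with \eqref{eq:Y},
\[
n\Delta(t) \le n\Delta(m) + MK, \qquad \text{where } M = 5m + 1 + 4t + 6J.
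\]
Given a positive integer $s$, choose $m > \max(t,2s)$ and $n = sM$. By \Cref{lem:riders} we get $\Delta(t) \le 3K/s$. As $s$ was arbitrary, $\Delta(t) \ll K$.
\end{proof}

So far we have bounded scores from above. The next lemma goes in the other direction: a project that is good value for $s$ voters has some bill whose score grows linearly with $s$.

\begin{lemma}\label{lem:shared}
Let $u' \in U$ and $p,p' \in \rationals_{>0}$ satisfy $p/u < p'/u'$ and $\phi(u',p') \ge 0$. For all positive integers $s$ and $t$, there are a number $x$ and a bill $a$ with $s$ entries, all of utility $u$, and with total payment $sp$, such that
\[
\frac{w(a)}{s} \ge \frac{p}{p'}\, \phi(u',p') - \frac{h(1) + f(x)}{t}.
\]
\end{lemma}
\begin{proof}
Let $\beta$ be a common integer multiple of $p$ and $p'$ with $\beta(u/p - u'/p') \ge tu$. Take $s$ voters with share $\beta$. Each has $\beta/p'$ many $(u',p')$-items. There are also $\beta/p$ \emph{shared} projects of cost $sp$, for which everyone has utility $u$. Let $x$ be a voter's utility for all projects together.

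Suppose that a winning funded outcome $X$ contains $j$ shared projects. The shared projects cost $b$ in total, so some voter has utility above $(\beta/p - 1)u$. Her items give her at most $\beta u'/p'$. Hence $ju > (t-1)u$, that is, $j \ge t$.

Let $a$ be the highest-scoring bill of a shared project in $X$. At most $(s\beta - jsp)/p'$ items fit the remaining budget. Comparing $X$ with the outcome that consists of all items gives
\[
\frac{s\beta}{p'}\, \phi(u',p') - s\, h(1) \le \Phi(X) \le j\, w(a) + \frac{s\beta - jsp}{p'}\, \phi(u',p') + s f(x).
\]
Rearrange, divide by $js$, and use $j \ge t$.
\end{proof}

\begin{lemma}\label{lem:negligible}
We have $\phi(u,q) \ge K/2 > 0$. Moreover, $\phi(u,3q) \ll \phi(u,q)$, $h(1) \ll \phi(u,q)$, and $f(x) \ll \phi(u,q)$ for all $x$.
\end{lemma}
\begin{proof}
We first show that $\phi(u,3q) \ll K$. This is clear if $\phi(u,3q) < 0$. Otherwise apply \Cref{lem:shared} with $u' = u$, $p = 2q$, $p' = 3q$ and $t = s$. The resulting bill has a payment of at least $2q$, so it scores at most $4K$. By \Cref{lem:welfare}, $h(1) + f(x) \le 2K$. Hence $\frac23 \phi(u,3q) \le 6K/s$ for every $s$, as required.

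By \eqref{eq:single}, $h(1) < \phi(u,3q) + f(u)$, so $h(1) \ll K$ as well. In particular $f(3u) + h(1) \le K/4$, and so $|\phi(u,q)| \ge 3K/4$. Since $\phi(u,q) > -f(u) \ge -K/4$, we conclude that $\phi(u,q) \ge K/2$. All three relations follow.
\end{proof}

Since $u$ and $q$ were arbitrary, from now on we use these lemmas for all $u \in U$ and $q \in \rationals_{>0}$.

\subsection{The Load Term Enforces Equal Budgets}

\begin{lemma}\label{lem:budgets}
In every election, all loads in winning funded outcomes are at most the share $\beta$.
\end{lemma}
\begin{proof}
Let $x > 1$, $u \in U$ and $q \in \rationals_{>0}$. Choose an integer $t \ge 3$ with $1 + 1/t \le x$. Take two voters with share $tq$. The first has $t+1$ many $(u,q)$-items, and the second has one $(u,tq)$-item. By basic proportionality and the budget limit, $X$ consists of $t$ items of the first voter and the item of the second. Let $Y$ consist of all $t+1$ items of the first voter. From $\Phi(Y) \le \Phi(X)$ we get
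\[
h(x) \ge h(1 + 1/t) \ge \phi(u,q) - \phi(u,tq) - f(u) \ge \phi(u,q)/2.
\]
The last step uses $\phi(u,tq) \le \phi(u,3q)$ and \Cref{lem:negligible}. Applying this with $q/3$ in place of $q$ gives $\phi(u,q) \ll \phi(u,q/3) \le 2h(x)$. So $\phi(u,q) \ll h(x)$ for all $u$ and $q$.

Every bill has a positive payment. By \Cref{lem:victim}(i) and \Cref{lem:negligible}, its score is at most $8\phi(u,q)$ for some $u$ and $q$. Thus every value of $w$ and every value of $f$ is $\ll h(x)$. A funded outcome in which some load equals $x\beta$ therefore has a negative score, and loses to the empty outcome.
\end{proof}

Both cases of \Cref{lem:victim} are now available. With $K \le 2\phi(u,q)$, they give:
\begin{equation}\label{eq:upper}
\text{if a bill $a$ has an entry $(u,p)$ with $p > q$, then } w(a) \le 8\phi(u,q).
\end{equation}
We can also simplify \Cref{lem:shared}, since $h(1) + f(x) \ll \phi(u',p')$. If $p/u < p'/u'$, then for each $s$ there is a bill $a$ with $s$ entries of utility $u$ and total payment $sp$ such that
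\begin{equation}\label{eq:lower}
w(a) \ge \frac{sp}{2p'}\, \phi(u',p').
\end{equation}

\subsection{The Project Term Ranks Bills by Their Rate}

The upper bound \eqref{eq:upper} is independent of the number of supporters, while the lower bound \eqref{eq:lower} grows with it. Both can hold only if every improvement in rate is worth an infinite factor.

\begin{lemma}\label{lem:items}
If $q/u < q'/u'$, then $\phi(u',q') \ll \phi(u,q)$.
\end{lemma}
\begin{proof}
Choose a rational $p > q$ with $p/u < q'/u'$. For any $s$, take the bill given by \eqref{eq:lower} with $p' = q'$. One of its payments is at least $p$, so \eqref{eq:upper} applies. Hence $\frac{sp}{2q'}\phi(u',q') \le 8\phi(u,q)$ for every $s$.
\end{proof}

Fix any $u_0 \in U$, and let $L(r) = \phi(u_0, ru_0)$ for $r \in \rationals_{>0}$. This is the score of an item with rate $r$.

\begin{lemma}\label{lem:rates}
Let $a$ be a bill and let $r \in \rationals_{>0}$.
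\begin{itemize}
\item[(a)] If $\rho(a) > r$, then $w(a) \ll L(r)$.
\item[(b)] If $\rho(a) < r$ and $a$ is uniform, then $L(r) \ll w(a)$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), take an entry $(u,p)$ with $p > ru$ and a rational $q \in (ru, p)$. By \eqref{eq:upper} and \Cref{lem:items}, $w(a) \le 8\phi(u,q) \ll L(r)$.

For (b), suppose that $a$ has $s$ entries of utility $u$, and let $p_0 < ru$ be its largest payment. Choose rationals
\[
p_0 < p < p' < p'' < ru \qquad \text{with} \qquad sp - (s-1)p'' \ge p_0.
\]
This is possible by first choosing $p$ and then taking $p''$ close to $p$. By \eqref{eq:lower} with $u' = u$, there is a bill $a'$ with $s$ entries of utility $u$ and total payment $sp$ such that $w(a') \ge \frac{sp}{2p'}\phi(u,p')$.

No payment in $a'$ exceeds $p''$, since otherwise \eqref{eq:upper} and \Cref{lem:items} would give $w(a') \le 8\phi(u,p'') \ll \phi(u,p')$. Hence every payment in $a'$ is at least $sp - (s-1)p'' \ge p_0$. So $a$ arises from $a'$ by lowering payments, and (M1) gives $w(a) \ge w(a')$. Finally, $L(r) \ll \phi(u,p')$ by \Cref{lem:items}, and so $L(r) \ll w(a)$.
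\end{proof}

We can now prove the three theorems.

\begin{proof}[Proof of \Cref{thm:uniform}]
We apply \Cref{lem:greedy}. The condition on loads is \Cref{lem:budgets}, and (G1) is part of \Cref{lem:negligible}. In a uniform election all bills are uniform, so \Cref{lem:rates} gives (G2) and (G3).
\end{proof}

\begin{proof}[Proof of \Cref{thm:approval,thm:additive}]
In both theorems, (iii) implies (ii) by \citet[Theorem~2]{pps2021}, and (ii) implies (i) by definition. For approval utilities, (i) implies (iii) by \Cref{thm:uniform} with $U = \{1\}$.

For additive utilities, take $U = \rationals_{>0}$. To apply \Cref{lem:greedy} to every election, it only remains to extend \Cref{lem:rates}(b) to all bills. The utilities in a bill $a$ are rational, so they are integer multiples of some $u \in \rationals_{>0}$. Replace each entry $(tu,p)$ by $t$ copies of $(u,p/t)$. The result is a uniform bill $a'$ with $\rho(a') = \rho(a)$. By split-proofness, $w(a) \ge w(a')$. So $\rho(a) < r$ implies $L(r) \ll w(a)$.
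\end{proof}

\section{The Limits of Separable Rules}\label{sec:limits}

\subsection{Properties That Are Out of Reach}

Our theorems leave the rule free to break ties. To transfer a failure of Equal Shares to all proportional separable rules, we therefore need elections in which all runs select the same projects. The first of the next two examples is in the spirit of the logarithmic lower bound of \citet{ps2020} for the core. The second is an example of \citet{pps2021}, with three costs changed to remove ties.

\begin{example}[Everyone could gain a logarithmic factor]\label{ex:log}
Let $d \ge 3$. There are groups $0,\dots,d-1$ of $2^{d-1}$ voters each, with approval utilities and $b = n = d\,2^{d-1}$. Each voter in group $j$ has $2^{d-j}$ items of cost $2^{j-d}$. There are also $n$ shared projects of cost $1$. For each $j$, we cut both group $j$ and the set of shared projects into $2^j$ equal blocks, and the $\ell$th block of voters approves the $\ell$th block of projects. So a shared project has $2^{d-1-j}$ supporters in group $j$.

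Suppose that the groups before $j$ have spent all their money. Then fewer than $2^{d-j}$ supporters of any shared project can pay, so its rate would exceed $2^{j-d}$. Hence Equal Shares next buys all items of group $j$, which uses up their money. By induction, every run selects exactly the items. A voter in group $j$ gets utility $2^{d-j}$. The shared projects also fit the budget, and would give her $n/2^j = \frac d2 \cdot 2^{d-j}$. \qed
\end{example}

\begin{example}[Every run fails FJR]\label{ex:fjr}
Let $n = 22$ and $b = 11$, with approval utilities. Voters $1,\dots,15$ approve $c_1,\dots,c_4$. They form five triples, and each triple also approves a different one of $c_8,\dots,c_{12}$. Voters $16,17,18$ approve $c_5,\dots,c_{12}$, voters $19,20,21$ approve $c_5,c_6,c_7$, and voter $22$ approves $c_{13}$. Projects $c_5,c_6,c_7$ cost $\frac{9}{10}$, and the others cost $1$.

Every run first buys $c_1,\dots,c_4$ at rate $\frac1{15}$, and then $c_5,c_6,c_7$ at rate $\frac3{20} < \frac16$. The supporters of each of $c_8,\dots,c_{12}$ are left with $3 \cdot \frac7{30} + 3 \cdot \frac1{20} < 1$, and voter $22$ cannot afford $c_{13}$, so the run ends. Each of the first 18 voters has utility at most $4$. Together they can afford $\{c_1,\dots,c_4,c_8,\dots,c_{12}\}$, which gives each of them utility~$5$. \qed
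\end{example}

\begin{corollary}\label{cor:limits}
Suppose that a separable rule satisfies basic proportionality for approval utilities and arbitrary costs. Then:
\begin{itemize}
\item[(a)] Its scores cannot lie in $\reals$, or in $\reals^k$ with the lexicographic order, for any $k$.
\item[(b)] It is not exhaustive: it sometimes rejects a project that fits the unspent budget.
\item[(c)] For infinitely many $n$, there is an approval election with $n$ voters in which some outcome gives every voter $\Omega(\log n)$ times her (positive) utility in the winning outcome.
\end{itemize}
Furthermore, with arbitrary costs, no separable rule satisfies FJR or the core for approval utilities, and no separable rule satisfies EJR for additive utilities.
\end{corollary}
\begin{proof}
By \Cref{lem:negligible,lem:items}, the scores $\phi(1,1), \phi(1,2), \dots$ are positive and each is $\ll$ its predecessor. Lexicographic $\reals^k$ has no such sequence of length more than $k$, which proves (a). For (b), give each of two voters one item of cost $b$; Equal Shares selects nothing. Part (c) follows from \Cref{thm:approval} and \Cref{ex:log}.

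FJR and the core imply basic proportionality, so they are ruled out by \Cref{thm:approval} and \Cref{ex:fjr}. For EJR with additive utilities we use another example of \citet{pps2021}: one voter with $b = 3$, a $(\frac12,1)$-item and a $(1,3)$-item. This election is uniform, so by \Cref{thm:uniform} the rule selects only the first item, whereas EJR requires the second.
\end{proof}

\subsection{The Role of the Assumptions}

Arbitrary costs are essential, because with unit costs PAV is a separable rule satisfying EJR. Separability is essential, because FJR outcomes always exist \citep{pps2021}. The next two examples show that we also need split-proofness in \Cref{thm:additive} and condition (M1) in \Cref{thm:approval}, even if we impose EJR up to one project for all groups. Both use the functions $f$ and $h$ from \Cref{prop:mes}.

\begin{example}[Split-proofness is needed]\label{ex:split}
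Let $\tau(a)$ be the largest payment in $a$, divided by the smallest utility of a supporter who pays a positive amount. Then $\tau(a) \ge \rho(a)$. Let $w(a) = e_{\tau(a)}$. This satisfies (M1) and (M2). Since $\tau$ is lower semicontinuous, the optimum is attained as in \Cref{prop:mes}, and all its loads are at most $\beta$.

We check EJR up to one project. Let $(W,p)$ be winning, and let $W_\sigma$ be the set of winners whose bills have $\tau \le \sigma$. By optimality, no project outside $W_\sigma$ can be bought with $\tau \le \sigma$ from the money that remains after paying for $W_\sigma$. Take $S$ and $T$ with $\cost(T) \le |S|\beta$. Let $\alpha_c = \min_{i \in S} u_i(c)$, which we may assume is positive on $T$, and let $\sigma_c = \cost(c)/(|S|\alpha_c)$. If $c \in W_{\sigma_c}$ for all $c \in T$, we are done. Otherwise, among the $c \in T$ with $c \notin W_{\sigma_c}$, let $c^*$ minimize $\sigma_c$, and write $\sigma = \sigma_{c^*}$.

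Dividing the cost of $c^*$ equally within $S$ gives $\tau = \sigma$. So some $i \in S$ has $p_i(W_\sigma) + \sigma\alpha_{c^*} > \beta$. Let $D$ be the sum of $(\sigma - \sigma_c)\alpha_c$ over all $c \in T$ with $\sigma_c < \sigma$. Voter $i$ pays at most $\sigma_c u_i(c)$ for each of these projects, and at most $\sigma u_i(c)$ for any other $c \in W_\sigma$. Therefore
\[
\sigma \sum_{c \in T} \alpha_c - D \le \sum_{c \in T} \sigma_c \alpha_c \le \beta < p_i(W_\sigma) + \sigma\alpha_{c^*} \le \sigma\, u_i(W_\sigma \cup \{c^*\}) - D,
\]
and so $u_i(W \cup \{c^*\}) > \sum_{c \in T} \alpha_c$.

This rule does not follow Equal Shares. Take two voters and $b = 2$. Project $c$ costs $1$ and has utilities $(1,3)$, while project $c'$ costs $2$ and has utilities $(\frac72,\frac72)$. Equal Shares selects $c$, at rate $\frac14 < \frac27$. The least values of $\tau$ are $\frac13$ for $c$ and $\frac27$ for $c'$, so this rule selects $c'$. \qed
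\end{example}

\begin{example}[Condition (M1) is needed]
For approval utilities, let $w(a) = e_{\rho(a)}$ if all positive payments in $a$ are equal, and $w(a) = -e_0$ otherwise. This satisfies (M2) but not (M1). Up to tie-breaking it gives Exact Equal Shares \citep{kre2025}, which satisfies EJR; the argument of \Cref{ex:split} applies unchanged. Take two voters and $b = 2$. The first has an item of cost $\frac12$, and both approve a project of cost $\frac32$. Equal Shares buys both projects, while this rule buys only the item. \qed
\end{example}

\section{Conclusion}

We have considered rules that combine the welfare objectives of Thiele, the load objectives of Phragm\'en, and monotone scores for individual projects. With arbitrary costs and approval utilities, the guarantees that EJR gives to single voters and to the whole electorate leave only the Method of Equal Shares. For additive utilities the same is true among split-proof rules. Within this class, one therefore cannot keep the proportionality of Equal Shares and remove its underspending or its inefficiency. Doing so requires weakening the guarantee or giving up separability.

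Three questions remain open. First, our constructions use many different ratios of cost to utility, so they do not apply if proportionality is required \emph{only} for cost utilities. Which separable rules are proportional on that domain? Second, with unit costs both PAV and Equal Shares qualify, and it would be interesting to describe all separable rules that do. Third, the proof depends on the guarantee for single voters holding without any multiplicative loss. We do not know how much a separable rule can gain in efficiency if it may fall short of EJR by a small constant factor.

\end{document}
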